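# Deterministic Search and Constant-time Maintenance in Growth-restricted Metrics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known data structures for exact nearest neighbor search in a metric of expansion rate $c$ take time $c^{O(1)}\log n$ per operation. The best deterministic query bound is $O(c^{12}\log n)$.

We give a deterministic dynamic structure of linear size that answers a query in worst-case time $O(\kappa\log_\kappa n)+c^{O(1)}$. Here $\kappa\le c^2$ measures the size of nearly equilateral sets, and the leading term is optimal. An insertion costs one search plus $c^{O(1)}$ amortized time. A deletion costs $c^{O(1)}$ amortized time, independent of $n$.

## 1. INTRODUCTION

Let $(M,d)$ be a metric space that we can access only by evaluating distances. We want to store a changing set $S\subseteq M$ of $n$ points so that we can quickly find the point of $S$ nearest to a query $q$, or all points within a given distance of $q$.

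In an arbitrary metric nothing beats a linear scan. Karger and Ruhl [14] showed that logarithmic time is possible if balls do not gain points too abruptly. Write $B_p(r)=\{s\in S\mid d(p,s)\le r\}$.

**Definition 1 (Expansion)**
*Let $c\ge2$ and $\rho\ge1$ be integers, and let $\mu_p(r)=\max(\rho,|B_p(r)|)$. The set $S$ has $(\rho,c)$-expansion if $\mu_p(2r)\le c\,\mu_p(r)$ for all $p\in M$ and $r\ge0$.*

When distances are distinct, this is the condition of [14] (see [6]). Work on cover trees bounds the expansion constant of $S\cup\{q\}$ instead. That gives our condition with $M=S\cup\{q\}$, $\rho=1$ and twice the constant.

We assume that $c$ and $\rho$ are known and that the condition holds after every update. Distance evaluations and arithmetic take unit time. Deleted points remain available for distance evaluations.

The cost of a search turns out to depend on a finer quantity than $c$.

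**Definition 2 (Equilateral Number)**
*A set is* nearly equilateral *if its pairwise distances are within a factor $1+c^{-4}$ of each other. We let $\kappa\ge2$ be the smaller of $c^2$ and the maximum size of a nearly equilateral subset of $M$.*

**Our result.** We present a deterministic data structure, the *cell ladder*, with the following guarantees (Theorems 12, 13 and 16). All hidden constants are absolute.

- It occupies $O(n)$ words and is built in time $c^{O(1)}n\log n$.
- A nearest neighbor query takes worst-case time $O(\kappa\log_\kappa n+c^{O(1)}\rho)$. A range query with $t$ results takes additional time $c^{O(1)}t$.
- An insertion takes amortized time $O(\kappa\log_\kappa n+c^{O(1)})$.
- A deletion, given a pointer to the point, takes amortized time $c^{O(1)}$. So does an insertion, given the new point's nearest neighbor.

The leading term is always $O(c^2\log_c n)$, and it is optimal for queries (Theorem 18). The deletion bound improves on earlier work even for constant $c$.

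The exponents in $c^{O(1)}$ are large, so for $\rho=1$ we also reduce the additive term in the query time. With space $c^{O(1)}n$ it becomes $O(c^4)$ (Theorem 17). If we count only distance evaluations on a static set, $O(c^2\log_c n+c^2\log^2c)$ suffice in total (Theorem 19).

**Applications.** Since no randomness is used, the bounds hold when operations depend on earlier answers, as in greedy matching or clustering, provided that the expansion condition persists.

Also, $\kappa$ can be far smaller than $c$. If $M$ is isometric to a subset of Euclidean $\mathbb R^\ell$, then $c$ is typically exponential in $\ell$, but $\kappa\le\ell+1$ (section 2). The coefficient of $\log n$ is then $O(\ell/\log(\ell+1))$, without any access to coordinates.

**Related Work.** For constant $c$ and $\rho=O(\log n)$, the metric skip list [14] has size $O(n\log n)$, query time $O(\log n)$ with high probability, and expected amortized update time $O(\log n\log\log n)$. Hildrum et al. [10] gave a randomized structure of linear size. Ding et al. [6] recently sharpened and parallelized the construction of metric skip lists. They also describe an idealized random walk from Ruhl's thesis, which draws $O(c^2\log\log c)$ samples in each of $O(\log n)$ steps.

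Deterministic structures began with the navigating nets of Krauthgamer and Lee [15]. Cover trees [2] have linear size and query time $O(c^{12}\log n)$, a bound whose proof was repaired by Elkin and Kurlin [7]. For approximate search in doubling dimension $\dim$, Har-Peled and Mendel [9] achieve time $2^{O(\dim)}\log n$. Cole and Gottlieb [5] add linear space and updates within the same time. See [3, 4] for surveys.

We use several existing ideas.

- Our decision tree is a vantage-point tree [18]. It cuts along thin rings as in [9, 13], and duplicates the points near a cut as in [12].
- Refining a crude answer with nets follows [9, 15].
- The triangle inequality for ranks, and nets defined by rank, come from [8, 16].
- Rapidly growing levels with static structures at the nodes come from exponential search trees [1]. Constant amortized rebalancing is familiar from [11].

**Outline.** Section 2 solves the search problem approximately in polynomial space. Section 3 uses this solution on small sets inside a linear-size structure, and section 4 makes that structure dynamic. Section 5 gives the lower bound.

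## 2. RANKS, PACKINGS AND DECISION TREES

Ties between distances are broken by a fixed order. We call $p\in P$ an *$a$-approximate answer* for $u$ in $P$ if $d(u,p)\le a\cdot d(u,P)$. The *rank* of $v$ from $u$ is $\langle u,v\rangle=\mu_u(d(u,v))$.

**Lemma 3 (Triangle Lemma)**
*Let $a$ be either of $\langle u,v\rangle,\langle v,u\rangle$, and let $b$ be either of $\langle v,w\rangle,\langle w,v\rangle$. Then $\langle u,w\rangle\le c^2\max(a,b)$. In particular, $\langle u,v\rangle\le c^2\langle v,u\rangle$.*

**Proof:** Let $D=\max(d(u,v),d(v,w))$. One of $a,b$ equals $\mu_o(D)$ for some $o\in\{u,v,w\}$. Both $d(o,u)$ and $d(u,w)$ are at most $2D$, so $B_u(d(u,w))\subseteq B_o(4D)$. For the last claim take $w=v$. □

Call $P\subseteq M$ *sparse* if $|B_v(d(v,v')/8)|\ge\rho$ for all distinct $v,v'\in P$. When $\rho=1$, every subset of $S$ is sparse.

**Lemma 4 (Packing Lemma)**
*Let $i\in\{2,3\}$. A sparse set whose pairwise distances lie in $(D,(2^i-1)D/2]$ has at most $c^i$ points.*

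**Proof:** Assume it has at least two points. The balls $B_v(D/2)$ around them are disjoint, and each has at least $\rho$ elements. If the smallest is centered at $v$, then all of them lie in $B_v(2^iD/2)$, which is at most $c^i$ times as large. □

Thus a sparse, nearly equilateral set has at most $\kappa$ points.

The bound $\kappa\le\ell+1$ in $\mathbb R^\ell$ is a standard computation. We may assume $\ell+1\le c^2$. Suppose that $\ell+2$ points have squared distances $1+\xi_{ij}$ with $0\le\xi_{ij}\le3c^{-4}$. An affine dependence $\gamma\neq0$ among them satisfies $\sum_{i\ne j}\gamma_i\gamma_j(1+\xi_{ij})=0$. Hence $\|\gamma\|^2=\sum_{i\ne j}\gamma_i\gamma_j\xi_{ij}\le3c^{-4}(\ell+1)\|\gamma\|^2<\|\gamma\|^2$, a contradiction.

### 2.1 A shallow decision tree

**Lemma 5**
*Let $P\subseteq M$ be finite, $0<\varepsilon\le1/4$, $k\ge2$ an integer, and $\eta=\varepsilon/(2048k)$. In time polynomial in $|P|$ we can do one of the following:*

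*(i) find $k+1$ points of $P$ whose distances are within a factor $1+\varepsilon$ of each other;*

*(ii) build a tree that finds a $(1/\eta)$-approximate answer in $P$, for any $u\in M$, in time $O(k+k\log_k|P|)$.*

**Proof:** Each node has a candidate set $L$, which is $P$ at the root. An inner node holds a test $(v,t)$.

- If $d(u,v)\le t$, we go to the *inner child*, with candidates $\{s\in L\mid d(s,v)\le(1+\eta)t\}$.
- Otherwise we go to the *outer child*, with candidates $\{s\in L\mid d(s,v)>(1-\eta)t\}$.

At a leaf we examine all candidates. We return the closest point seen on the way.

Let $x$ be nearest to $u$ in $P$. If some tested $v$ has $d(u,x)>\eta\,d(u,v)$, then $v$ is good enough. Otherwise the triangle inequality keeps $x$ a candidate down to the leaf. So any such tree is correct.

We choose the tests in stages. A stage starts from a set of $m$ candidates, which becomes a leaf if $m\le64k$. Otherwise let $\theta=\lfloor m/(32k)\rfloor$, so that $\theta\ge2$ and $\theta\ge m/(64k)$. A node with at most $10\theta$ candidates *exits* the stage and starts a new one. At any other node, let $a(v)$ and $b(v)$ be the $\theta$-th smallest and $\theta$-th largest distance from $v\in L$ to the points of $L$. Note that $a(v)>0$.

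*Splits.* Suppose that $b(v)>(1+\varepsilon/4)a(v)$ for some $v$. Divide $(a(v),(1+\varepsilon/4)a(v)]$ into $128k$ equal half-open intervals. One of them contains at most $m/(128k)\le\theta/2$ of the distances from $v$. Let $t$ be its midpoint, and use the test $(v,t)$.

That interval contains $((1-\eta)t,(1+\eta)t]$. So each child keeps at least $\theta$ candidates and loses at least $\theta$, and the children share at most $\theta/2$. A path therefore has at most $64k$ splits in this stage. The sum of $|L|-\theta/2$ over the current nodes never increases, so the splits end in at most $2m/\theta\le128k$ nodes.

*Chains.* Suppose that $b(v)\le(1+\varepsilon/4)a(v)$ for all $v\in L$. Sort $L$ by $a(v)$. Let $E_-$ be the first $4\theta$ points, $E_+$ the last $4\theta$, and $G$ the rest.

Each $v$ has fewer than $2\theta$ distances outside $[a(v),b(v)]$. So among the $16\theta^2$ pairs in $E_-\times E_+$, some pair $(v_-,v_+)$ has its distance inside the intervals of both endpoints. With $\alpha=a(v_-)$, this gives $a(v_+)\le(1+\varepsilon/4)\alpha$. Hence
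$$\alpha\le a(v)\le b(v)\le\alpha':=(1+\varepsilon/4)^2\alpha\qquad\text{for all }v\in G.$$

While some $v\in G$ is still a candidate, apply two tests. The first is $(v,\alpha/(1+2\eta))$, whose inner child has fewer than $\theta$ candidates and exits. At its outer child we apply $(v,\alpha'/(1-\eta))$, whose outer child likewise exits. The distances from $v$ to the remaining candidates lie in
$$\Big(\alpha\,\frac{1-\eta}{1+2\eta},\ \alpha'\,\frac{1+\eta}{1-\eta}\Big].$$
The ratio of these endpoints is at most $(1+\varepsilon/4)^2(1+6\eta)$, which is below $1+\varepsilon$ whenever $\eta\le\varepsilon/50$. All distances between the chosen points $v$ lie in this interval. If $k+1$ points get chosen, we have outcome (i). Otherwise the chain ends with candidates only in $E_-\cup E_+$, and this node exits too.

A stage thus has depth at most $66k$. It has at most $128k(2k+1)\le(3k)^4$ exits, each with at most $10\theta\le m/(3k)$ candidates. By induction the tree has at most $|P|^4$ leaves and depth $O(k\log_k|P|)$. □

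### 2.2 Routers

**Lemma 6 (Router Lemma)**
*For a sparse set $P$ we can build, in time polynomial in $|P|$, a* router *that finds a 5-approximate answer in $P$ in time $O(\kappa\log_\kappa|P|+c^3\log c)$.*

**Proof:** Apply Lemma 5 with $\varepsilon=c^{-4}$ and $k=2,3,\dots$ until it yields a tree. This happens for some $k\le\kappa$, so $1/\eta=O(c^6)$.

A *state* is a pair $(p,r)$, where $p\in P$ and $r$ is the distance from $p$ to a point of $P$. We store the states of each $p$ in sorted order. With $(p,r)$ we store a maximal set $N$ of points of $P$ that are within distance $r$ of $p$ and more than $4r/7$ apart. By Lemma 4, $|N|\le c^3$. Each $y\in N$ points to the state $(y,r')$ with the largest $r'\le6r/7$.

Let $x$ be nearest to $u$ in $P$, at distance $\delta$. The tree returns some $p$. We find by binary search the state $(p,r)$ with the largest $r\le2d(u,p)$. Then $d(p,x)\le r\le2\delta/\eta$.

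In one step we find the $y\in N$ nearest to $u$ and follow its pointer. If $d(p,x)\le r$, then $d(u,y)\le4r/7+\delta$. If $r\le7\delta$, this is at most $5\delta$. Otherwise $d(y,x)<6r/7$, so $d(y,x)\le r'$ and the argument repeats. The best point seen in $O(\log(1/\eta))=O(\log c)$ steps is therefore 5-approximate. □

## 3. CELL LADDERS

Routers are too large to be used on all of $S$. We use them to step between deterministic substitutes for random samples.

**Definition 7**
*A finite set $Z\subseteq M$ is* $g$-regular at scale $k$ *if the following holds for all $u\in M$ and $r\ge0$. If $N$ points of $Z$ are within distance $r$ of $u$, and $m=|B_u(r)|$, then*
$$kN\le g\max(k,m)\qquad\text{and}\qquad m\le g\max(k,kN).$$

The set $S$ is 1-regular at scale 1. For $k\ge\rho$, regularity has two consequences.

- **(R1)** For $K\ge k$, at most $gK/k$ points $z\in Z$ have $\langle u,z\rangle\le K$.
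- **(R2)** The $t$-th nearest point $z\in Z$ to $u$ has $\langle u,z\rangle\le cgtk$.

For (R2), apply the second inequality with $r=d(u,z)/2$.

**Definition 8**
*A* cell *consists of a center $z$ and a radius $r_z>0$. It* covers *the points at distance less than $r_z$ from $z$, and* touches *those at distance at most $r_z$. A sequence of cells is a* $(\beta,\lambda)$-system *over $Y$ if:*

*(i) every point of $Y$ is covered;*

*(ii) no center is covered by an earlier cell;*

*(iii) each cell covers at most $\lambda\beta$ points of $Y$ and touches at least $\beta/\lambda$.*

To *open* a cell at an uncovered $y\in Y$, we append it to the sequence, with radius the distance from $y$ to its $\beta$-th nearest point of $Y$. If $2\le\beta\le|Y|$, opening cells until $Y$ is covered gives a $(\beta,1)$-system.

**Lemma 9**
*Let $Y$ be $g$-regular at scale $k'$, and let $k=\beta k'$. Suppose that $\beta>\lambda g$ and $k\ge c^5\lambda g\rho$. Then the centers of a $(\beta,\lambda)$-system over $Y$ are sparse and $c^5\lambda g$-regular at scale $k$. Moreover, $\mu_z(r_z)\le c\lambda gk$ for every cell.*

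**Proof:** Condition (iii) and the regularity of $Y$ give $|B_z(r_z)|\ge k/(\lambda g)$ and $|B_z(r_z/2)|\le\lambda gk$. The second bound implies the last claim.

Let $z,z'$ be centers at distance $D>0$. By (ii), the earlier of the two cells has radius at most $D$, so $B_z(2D)$ contains its ball. Hence $\mu_z(D/8)\ge k/(c^4\lambda g)>\rho$, and the same bound holds for $|B_z(D/8)|$. This proves sparseness.

Now let $u,r,N,m$ be as in Definition 7. The first inequality is trivial for $N\le1$. For $N\ge2$, give each of the $N$ centers the ball whose radius is one eighth of the distance to the nearest of the others. These balls are disjoint and lie in $B_u(2r)$. So $Nk/(c^4\lambda g)\le c\max(\rho,m)$, as required.

For the second inequality, consider the points of $Y$ within distance $r/2$ of $u$. Suppose that one of them is covered by a cell $z$ with $D=d(u,z)>r$. Then $r_z>D/2$, so $B_u(r)\subseteq B_z(4r_z)$ and $m\le c^3\lambda gk$. Otherwise there are at most $\lambda\beta N$ such points. Regularity of $Y$ at radius $r/2$ then gives $m\le c\lambda g\max(k,kN)$. □

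### 3.1 The structure and its size

Let $k_{-1}=g_{-1}=1$. For $j\ge0$ let
$$k_j=\rho c^{e_j},\qquad e_{j+1}=e_j+\lfloor e_j/(4A)\rfloor,\qquad\beta_j=k_j/k_{j-1},\qquad g_j=c^{11(j+1)}.$$
Here $A$ is an absolute constant that bounds the degrees of the polynomial costs below. The $e_j$ grow geometrically, so a large enough constant $e_0$ ensures, for all $j\ge0$,
$$\beta_j\ge g_j^7,\qquad(g_0g_1\cdots g_j)^{12}\le k_j/\rho,\qquad\beta_{j+1}^A\le\beta_{j+2}^A\le\sqrt{k_j}.\tag{1}$$

The ladder has levels $0,\dots,h$, where $g_hk_h\le n\le2g_{h+1}k_{h+1}$. Thus $h=O(\log\log n)$. A set too small to have a level has $c^{O(1)}\rho$ points and is kept as a plain list.

Let $Z_{-1}=S$. Level $j$ is a $(\beta_j,c^6)$-system over $Z_{j-1}$, and $Z_j$ is its set of centers. By Lemma 9 and induction, $Z_j$ is sparse and $g_j$-regular at scale $k_j$. Write $z_j(u)$ for the point of $Z_j$ nearest to $u$. We store the following.

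**Parents:** Each $y\in Z_{j-1}$ points to its parent $z_j(y)$. The points of $S$ with a common parent form its *bucket*, a doubly linked list.

**Lists:** For $j\ge1$, each $y\in Z_j$ has the list $P(y)$ of its $T_j=g_j^4\beta_j\le\beta_j^2$ nearest points in $Z_{j-1}$ (all of them, if there are fewer), with a router.

**Root:** A root at level $h+1$ has the list $Z_h$, with a router. Note that $|Z_h|\le g_hn/k_h\le T_{h+1}$.

By (R2) and Lemma 3, a bucket has at most $c^3g_0k_0$ points. Also by (R2),
$$\langle y,v\rangle\le cg_j^5k_j\qquad\text{for }y\in Z_j,\ v\in P(y).\tag{2}$$

Level $j+1$ has at most $g_{j+1}n/k_{j+1}\le n/k_j$ cells. By (1), each of their routers takes time and space $O(\sqrt{k_j})$. The root's router has size $O(\sqrt n)$, and level 0 has at most $n$ cells. So the total space is $O(n)$.

### 3.2 The FIND-operation

We call $p\in Z_j$ an *anchor* for $u$ if $\langle u,p\rangle\le g_j^2k_j$. The root is an anchor for every point.

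**Lemma 10**
*(i) A 5-approximate answer for $u$ in $Z_j$ is an anchor for $u$.*

*(ii) If $p\in Z_j$ is an anchor for $u$, then $P(p)$ contains every $z\in Z_{j-1}$ with $\langle u,z\rangle\le g_j^2k_j$. In particular it contains $z_{j-1}(u)$.*

*(iii) The parent of an anchor for $u$ is an anchor for $u$.*

**Proof:** (i) By (R2), its rank is at most $c^3\cdot cg_jk_j$.

(ii) Lemma 3 gives $\langle p,z\rangle\le g_j^3k_j$. By (R1), at most $T_j$ points of $Z_{j-1}$ satisfy this.

(iii) If the anchor is at level $j$, its parent has rank at most $c^2\max(g_j^2k_j,cg_{j+1}k_{j+1})\le g_{j+1}^2k_{j+1}$ from $u$. □

By (i) and (ii), the following procedure finds an anchor at every level.

> FIND($u$)
> **let** $p_{h+1}$ = root
> **for** $j=h$ **down to** $0$ **do**
> &emsp;**let** $p_j$ = answer of the router of $p_{j+1}$ for $u$

The anchors let us enumerate all points of rank at most $K$, for any $K\ge cg_0k_0$.

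> COLLECT($u,K$)
> **let** $j\le h$ be maximum with $cg_jk_j\le K$, and $W_{j+1}=\{p_{j+1}\}$
> **for** $i=j$ **down to** $0$ **do**
> &emsp;**let** $W_i$ = the $\lceil c^2g_iK/k_i\rceil$ points nearest to $u$ in $\bigcup_{y\in W_{i+1}}P(y)$
> **output** the buckets of $W_0$

**Lemma 11**
*If $s\in M$ and $\langle u,s\rangle\le K$, then $z_i(s)\in W_i$ for all $i\le j$. Hence $W_i$ contains all points of $Z_i$ of rank at most $K$ from $u$, and the output contains all such points of $S$. The running time is $c^{O(1)}K$.*

**Proof:** By (R2) and Lemma 3, $\langle u,z_i(s)\rangle\le c^2K$. So by (R1), $z_i(s)$ is kept whenever it occurs in the union. For $i=j$ it occurs there because either $p_{j+1}$ is the root, or $c^2K\le g_{j+1}^2k_{j+1}$ and Lemma 10(ii) applies. For $i<j$ it occurs in the list of $z_{i+1}(s)$, which is an anchor for $s$.

With linear-time selection, computing $W_j$ costs $O(T_{j+1})=O(K)$. Computing $W_{i-1}$ costs
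$$O(|W_i|T_i)=O(c^2g_i^5K/k_{i-1}).\tag{3}$$
By (1), these terms sum to $O(c^2K)$. The buckets contribute $O(c^5g_0^2K)$. □

### 3.3 Nearest neighbor and range queries

**Theorem 12**
*FIND takes time $O(\kappa\log_\kappa n+c^3\log^2c)$. After it, the $t$ nearest neighbors of the query, or the $t$ points in a given range, can be reported in time $c^{O(1)}(\rho+t)$. These are worst-case bounds.*

**Proof:** We have $\sum_{j=1}^{h+1}\log T_j\le2\log k_{h+1}\le4\log n$. So by Lemma 6, FIND costs $O(\kappa\log_\kappa n+X\log\log n)$, where $X=c^3\log c$. The first claim follows from $X\log\log n=O(\log n+X\log X)$.

The $t$-th nearest neighbor of $q$ has rank at most $c\max(\rho,t)$. One call to COLLECT therefore finds the $t$ nearest neighbors.

For a range query, start with $K=cg_0k_0$. Double $K$ until COLLECT outputs at most $K/c$ points in the range. This happens once $K\ge ct$, which gives the time bound.

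Suppose that the range then contained a point of rank above $K$, and let $s$ be the nearest such point. The ball $B_q(d(q,s)/2)$ has more than $K/c$ points. All of them are in the range and were output, a contradiction. □

### 3.4 Offline construction

We cannot simply insert the points one by one, since subsets of $S$ need not have low expansion.

**Theorem 13**
*A cell ladder can be built deterministically in time $c^{O(1)}n\log n$. Each of its level $j$ cells covers at most $c^5\beta_j$ points of $Z_{j-1}$ and touches at least $\beta_j/c^5$.*

**Proof:** We first build a temporary ladder without routers. It has one level for each scale $k=k_0,ck_0,c^2k_0,\dots$ up to $n$, and this level is a $(k,1)$-system over $S$ itself. By Lemma 9 it is $c^5$-regular.

We define the lists with every $g_j$ replaced by $g=c^{11}$, so they have size $c^{O(1)}$. Bounds (2) and (3), Lemma 10(i)–(ii) and Lemma 11 remain valid. Scanning lists finds the nearest center to a given point at all levels in time $c^{O(1)}\log n$.

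The top level has $c^{O(1)}$ cells and is built by brute force. Suppose that the lowest level so far has scale $ck$, and that $S$ is stored in buckets at this level. To add scale $k$, repeatedly take an uncovered $u\in S$, find its anchors, and call COLLECT($u,g^7k$). By (R2), (2) and Lemma 3, this finds:

- the $k$ points nearest to $u$;
- every point whose nearest new center will be $u$;
- every center of scale $ck$ whose list will contain $u$.

Open the cell, mark the points it covers, and record $u$ as a candidate with each point and center found. Once $S$ is covered, select the new buckets and the lists from these candidates. There are at most $gn/k$ cells at scale $k$, each costing $c^{O(1)}(k+\log n)$. The total over all scales is $c^{O(1)}n\log n$.

The final ladder keeps the scales $k_j$ with $2g_jk_j\le n$. A cell at scale $k_j$ covers fewer than $k_j$ points of $S$ and touches at least $k_j$. Since $Z_{j-1}\subseteq S$ is $c^5$-regular, the stated counts follow. In particular, level $j$ is a $(\beta_j,c^6)$-system over $Z_{j-1}$.

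Parents are found by searching the temporary ladder. To find $P(y)$ for $y\in Z_j$, we run COLLECT($y,g_j^6k_j$) in it and stop at scale $k_{j-1}$. By (3) this costs $c^{O(1)}g_j^6\beta_j\le c^{O(1)}k_j$ after the search. Building all the routers takes time $O(n)$. □

## 4. INSERTIONS AND DELETIONS

Each level reacts only to changes in the level just below it. Changes become rare so quickly that we can afford to rebuild all nearby routers after each one.

### 4.1 The algorithm

Each level $j$ cell has a counter, initially zero. It counts the touched points that have entered or left $Z_{j-1}$. The cell is *retired* when the counter reaches $\beta_j/c^6$. Every cell starts out with the counts of Theorem 13, so condition (iii) of Definition 8 holds with $\lambda=c^6$ until then.

To insert or delete $x$, let $\Delta_{-1}=\{x\}$. For $j=0,1,\dots,h$, as long as $\Delta_{j-1}\ne\emptyset$, perform *round $j$*:

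1. Update the level $j$ counters for $\Delta_{j-1}$, and remove the retired cells.
2. Open cells at uncovered points of the new $Z_{j-1}$ until none is left. Let $\Delta_j$ consist of the centers retired or opened.
3. Correct the parents of $Z_{j-1}$, and the buckets or lists and routers of $Z_j$.

If $\Delta_h\neq\emptyset$, we also rebuild the root. Step 2 is possible because $n\ge g_jk_j$ implies $|Z_{j-1}|\ge\beta_j$. After round $j$, level $j$ again satisfies Definition 8.

When $n$ rises to $2g_{h+1}k_{h+1}$, we add a level by brute force over $Z_h$. When $n$ falls to $g_hk_h$, we drop level $h$. Adding or dropping level $j$ costs $c^{O(1)}k_j$, including the new root. Successive such events at level $j$ are at least $g_jk_j$ updates apart.

### 4.2 The analysis

**Lemma 14**
*Suppose we are given a level 0 anchor for $x$. Then round $j\ge1$ takes time $O(\sqrt{k_{j-1}})$. Round 0 takes time $c^{O(1)}$ if $\Delta_0=\emptyset$, and $c^{O(1)}k_0$ otherwise.*

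**Proof:** Write $g=g_j$ and $k=k_j$. We measure ranks in the larger of the old and new sets $S$. This at most doubles a bound that holds in the smaller set.

We first show by induction that the points of $\Delta_{j-1}$ have rank at most $k$ from $x$. This is clear for $j=0$. If an old or new level $j$ cell $z$ touches $v$, then $\langle z,v\rangle\le gk$ by Lemma 9. A retired cell touches a point of $\Delta_{j-1}$. An opened center is in $\Delta_{j-1}$ or is covered by a retired cell. By Lemma 3, the points of $\Delta_j$ therefore have rank at most $c^4gk\le k_{j+1}$ from $x$.

Say that a level $j$ center is *linked* to the points it touches, to the members of its list, and to its children, either before or after the update. By (2) and (R2), a link has rank at most $g^6k$ in one direction. Everything that round $j$ needs is within two links of $\Delta_{j-1}\cup\Delta_j$:

- A counter changes only if its cell touches a point of $\Delta_{j-1}$.
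- A point can be uncovered only if it is new or was covered by a retired cell. Any cell that still covers it is one link further.
- The radius and list of a new cell are determined by points linked to it.
- An existing list changes only if it gains or loses a point of $\Delta_{j-1}$. Its new members are one link further than its owner.
- A parent changes only if the child is new, or the old or new parent is in $\Delta_j$. The new parent is linked to the child.

All these points have rank at most $c^4g^6k\le g^7k$ from $x$. So the old ones among them are found by running COLLECT($x,g^7k$) in the old ladder and stopping at $W_{j-1}$, where $W_{-1}$ denotes the output.

This call needs an anchor at level $j+1$, which Lemma 10(iii) supplies by following one more parent pointer in each round. It reads only the lists or buckets of levels $j$ and $j+1$, which earlier rounds have not changed.

We now perform the round by brute force on the collected and new points. Each list or parent is recomputed from these points and its surviving old value. This is also correct for those that do not change. For $j\ge1$ the cost is polynomial in $\beta_{j+1}$, which is $O(\sqrt{k_{j-1}})$ by (1).

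For $j=0$, computing $W_0$ costs $O(T_1)=c^{O(1)}$. This set suffices to update the counters, to test whether $x$ is covered, and to find its bucket. We read the buckets only if $\Delta_0\ne\emptyset$. In that case we compare $c^{O(1)}k_0$ points with $c^{O(1)}$ centers. □

**Lemma 15**
*Consider $m$ updates starting from $n_0$ points, and let $N=n_0+m$. The total size $D_j$ of the sets $\Delta_j$ satisfies $D_j\le(g_0\cdots g_j)^3N/k_j$.*

**Proof:** We have $D_{-1}\le N$. By Lemmas 9 and 3 and (R1), at most $c^2g_j^2$ level $j$ cells touch any one point. So at most $c^8g_j^2D_{j-1}/\beta_j$ cells are retired.

An opened cell is later retired, or dropped with its level, or present at the end. Level $j$ is dropped at most $m/(g_jk_j)$ times, with at most $g_j^2$ cells each time. At most $g_jN/k_j$ cells are present at the end. Hence
$$D_j\le2c^8g_j^2D_{j-1}/\beta_j+2g_jN/k_j.$$
The claim follows by induction, since $2c^8g_j^2+2g_j\le g_j^3$. □

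**Theorem 16**
*A deletion given a pointer to the point, or an insertion given a pointer to the new point's nearest neighbor, takes amortized time $c^{O(1)}$. Any other insertion takes amortized time $O(\kappa\log_\kappa n+c^{O(1)})$.*

**Proof:** In the first two cases, the parent of the given point is an anchor for $x$, by (R2) and Lemma 3. In the last case we call FIND.

By Lemmas 14 and 15, all executions of round 0 cost $c^{O(1)}(m+D_0k_0)=c^{O(1)}N$. Round $j+1$, or the rebuilding of a root at level $j+1$, is triggered at most $D_j$ times. By (1), these cost
$$\sum_jO\big(D_j\sqrt{k_j}\big)=O\Big(N\sum_jk_j^{-1/4}\Big)=O(N).$$
Adding and dropping levels costs $c^{O(1)}N$ in total. We charge the term $c^{O(1)}n_0$ to the construction. □

### 4.3 A smaller additive term

**Theorem 17**
*For $\rho=1$, with space $c^{O(1)}n$ and the same construction and update bounds, a nearest neighbor query takes worst-case time $O(\kappa\log_\kappa n+c^4)$.*

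**Proof:** Give each level 0 cell a list of its $T_0=g_0^4k_0=c^{O(1)}$ nearest points of $S$, with a router. If there is no level, keep one router for $S$. These lists are built with COLLECT and maintained like the others, at cost $c^{O(1)}$ per update.

Let $x$ be the nearest neighbor of $q$, at distance $\delta$. As in Lemma 10(ii), $x\in P(p_0)$. So the router of $p_0$ returns a point $p$ with $d(q,p)\le5\delta$. Then $x\in B_p(6\delta)\subseteq B_q(11\delta)$, and the last ball has at most $c^4\mu_q(11\delta/16)=c^4$ points. It remains to examine the $c^4$ members of the list nearest to $p$, which the router stores in sorted order. □

## 5. A MATCHING LOWER BOUND

Krauthgamer and Lee [15] prove a lower bound of $2^{\Omega(\dim)}\log n$ in doubling metrics. To reach exponent 2 in the expansion rate, we nest uniform metrics that each have a heavy center.

**Theorem 18**
*Let $2\le\kappa\le(c-1)^2$. For infinitely many $n$ there is an $n$-point space $M=S$, with $(1,c)$-expansion and equilateral number $\kappa$, in which every deterministic algorithm needs $\Omega(\kappa\log_\kappa n)$ distance evaluations for some query. This holds with unlimited preprocessing and space.*

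**Proof:** Let $b=\lceil\sqrt\kappa\,\rceil\le c-1$. Take $\kappa$ *tips* and $b$ *hubs*. Two tips are at distance 4, a tip and a hub at distance 2, and two hubs at distance 1. Ball sizes are $1,b+1,b+\kappa$ around a tip and $1,b,b+\kappa$ around a hub. Doubling a radius advances at most one place in these sequences, so the expansion rate is at most $b+1$.

Let $S$ consist of all strings of length $H$ over these symbols. If two strings first differ at position $i$, their distance is $16^{-i}$ times that of their $i$-th symbols. This is a metric.

For $1/4\le16^ir<16$, a ball of radius $r$ has $(b+\kappa)^{H-i}$ times the size of the corresponding ball of symbols. So the expansion rate is unchanged. All distances are powers of two, so nearly equilateral sets are equilateral, and the largest has $\kappa$ points.

The query is a string of tips. An adversary fixes it from left to right. A probe that leaves the fixed prefix, or continues it with a hub, has a forced answer. A probe that continues it with a tip is answered by excluding that tip. When only one tip is left, it joins the prefix. Two queries remain possible until $H(\kappa-1)$ probes have been made, and $H\ge\frac12\log_\kappa n$. □

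With $\kappa=(c-1)^2$ the bound is $\Omega(c^2\log_cn)$. In distance evaluations we can come close to it even when $n$ is only polynomial in $c$.

**Theorem 19**
*Let $\rho=1$. Given the table of distances within $S$, a deterministic polynomial-time algorithm finds the nearest neighbor with $O(c^2\log_cn+c^2\log^2c)$ distance evaluations.*

The proof is in the appendix.

## 6. CONCLUSION

Up to an additive term, the worst-case cost of search in growth-restricted metrics is $\Theta(\kappa\log_\kappa n)$. This is achievable deterministically in linear space. Once a point has been located, the amortized cost of updating the structure does not depend on $n$.

Unlike the metric skip list, the cell ladder relies on the expansion bound for correctness, and it may retain deleted points. It would be useful to remove both restrictions, and to make the update bounds worst-case. We also do not know whether the construction time can be brought down to that of $n$ searches, or whether deterministic algorithms need an additive term at all.

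## APPENDIX

We prove Theorem 19. To *probe* $y$ is to evaluate $d(q,y)$. Let $p$ be the closest point probed so far, and let $R=d(q,p)$. Let $x$ be the nearest neighbor, at distance $\delta$. We write $B^\circ$ for open balls in $S$. They satisfy the same expansion inequality as closed ones.

### Reaching $R\le200\delta$

Follow the tree of Lemma 5 on $S$ with $\varepsilon=1/4$ and $k=c^2$. Outcome (i) is excluded by Lemma 4.

We generate only the path taken, so we do not need to bound the overlap between children. We can therefore take $\eta=\varepsilon/50$, and split at $t=(1+\varepsilon/8)a(v)$. Each child of a split still loses $\theta$ candidates, and the analysis of chains is unchanged. After $O(c^2+c^2\log_cn)$ probes we have $R\le200\delta$. If $R=0$ we are done, so assume $\delta>0$.

### Reaching $R\le3\delta$

We eliminate candidates with the distance table, in the manner of [17]. Call $s\in S$ *live* if $|d(s,y)-d(q,y)|<R/3$ for all probed $y$. The live set only shrinks, and it contains $x$ while $R>3\delta$.

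For live $s$, let $r_s$ be the distance from $s$ to the probed set, and let $E_s=B^\circ_s(r_s)$. Then $2R/3<r_s\le d(s,p)<4R/3$. So $s\in E_s\subseteq B_q(4R)$, a ball of at most $c^{10}$ points.

Let $s'$ also be live, and let $y$ be the probed point nearest to $s$. Then $d(s',y)<r_s+2R/3<2r_s$. Hence $d(s,s')<3r_s$.

Let $m$ be the largest size of an $E_s$, and call $s$ *heavy* if $|E_s|>m/2$. Choose the heavy $s$ with the largest $r_s$. The ball $U=B^\circ_s(4r_s)$ has at most $c^2m$ points, and it contains $E_{s'}$ for every heavy $s'$.

For each heavy $s'$, the $\lceil m/2\rceil$ points nearest to $s'$ thus make up at least a $1/(2c^2)$ fraction of $U$. There are at most $c^{10}$ such sets, so the greedy algorithm hits all of them with $O(c^2\log c)$ points. Probing these points halves $m$. After $O(\log c)$ repetitions nothing is live, and so $R\le3\delta$.

### Finding the exact answer

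Let $Q=B^\circ_q(4\delta)$, so that $|Q|\le c^2$. Call a probed point *rejected* if it is not among the $c^2$ closest points probed so far. No point of $Q$ is ever rejected.

*Claim.* Given $\sigma$ with $2R/3\le\sigma\le2\delta$, we can use $O(c^2\log c)$ probes to reach a point of $B^\circ_q(\sigma)$, if there is one.

Fix $U=B^\circ_p(R+\sigma)$. Then $B^\circ_q(\sigma)\subseteq U\subseteq B^\circ_q(4\sigma)$, so $|U|\le c^3$. Consider the at most $c^6$ nonempty sets $U\cap B^\circ_v(r)$ with $v\in U$. Call such a set *viable* if it has at least $|U|/c^2$ unprobed points and no rejected point.

If $B^\circ_q(\sigma)$ is nonempty, it contains $x$ and has at least $|U|/c^2$ points. Moreover,
$$B^\circ_q(\sigma)\subseteq U\cap B^\circ_x(3\delta)\subseteq Q.$$
So the middle set stays viable until we succeed. It is therefore enough to show that $2c^2$ probes reduce the number $f$ of viable sets by a constant fraction.

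Give each viable set $4c^2$ tokens. Make two passes of $c^2$ probes each, stopping early if fewer than $f/2$ sets are viable. Each pass starts with all tokens unmarked, and each probe marks $f$ of them.

Before each probe, the viable sets hold at least $2c^2f-c^2f=c^2f$ unmarked tokens. By averaging, some unprobed $y\in U$ lies in viable sets that together hold at least $f$ unmarked tokens. We probe $y$ and mark $f$ of those tokens.

If both passes finish, at least $c^2$ of their probes are rejected, and so at least $c^2/2$ in one of the passes. These probes marked at least $c^2f/2$ distinct tokens. The tokens belong to at least $f/8$ sets, none of which is still viable. This proves the claim.

Apply the claim with $\sigma=2R/3$. Whether or not a point is found, we then have $R<2\delta$. Apply it again with $\sigma=3R/4$, after which $R<3\delta/2$. Now $x\in B_p(R+\delta)\subseteq Q$, so probing the $c^2$ points nearest to $p$ finds $x$. □
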